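# A NOTE ON ESTIMATION FOR MIXING VARIABLES UNDER AN ARBITRARY METRIC LOSS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We convert any estimator designed for independent observations, with values in any separable metric space, into an estimator for stationary uniformly mixing (φ-mixing) observations. Suppose that the metric is bounded and that a parameter of the marginal law can be estimated with mean square error $O(n^{-2\gamma})$ in the iid case. Then the error $n^{-2\gamma+o(1)}$ is attainable under any prescribed bound on $\phi(n)$ that tends to zero. At most a power of $\log n$ is lost when the bound satisfies $\sum_l\phi^{1/2}(2^l)<\infty$. For general losses the conclusion fails: when $\phi(n)\le n^{-a}$, a sample of size $n$ is worth, in the worst case, exactly the order $n^{(a+1)/(a+2)}$ of independent observations. The conclusion also fails under strong mixing, even at an exponential rate.

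*AMS Subject Classification:* Primary 62G05; secondary 62B15, 62C20, 60G10.

*Key words and phrases:* Density estimation, rates of convergence, mixing sequences, metric loss, comparison of experiments.

## 1. Introduction and Definitions.

Ahmad (1980) asked when the mean square rates of the delta sequence density estimators of Walter and Blum (1979) survive dependence. He considered three mixing conditions, treated a whole family of estimators at once, and assumed nothing about joint densities. We ask the same question for all estimators and all parameters of the marginal law.

Much is known for particular problems. For density estimators see Viennet (1997) and Dedecker and Merlevède (2017). For least squares see Ziemann, Tu, Pappas and Matni (2024), and for missing mass problems see Pananjady, Muthukumar and Thangaraj (2024). These arguments use the form of the estimator. The standard device for an arbitrary estimator is to keep every $q$-th observation and couple with an iid sample; see Berbee (1979) and Yu (1994). When $\phi(n)\le n^{-a}$ this retains about $n^{a/(a+1)}$ observations, so it lowers the exponent of the rate. Under logarithmic mixing it gives no polynomial rate.

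Throughout, $\{X_i\}$ is strictly stationary with values in a standard Borel space $\mathcal X$ and marginal law $\mu$. Total variation distance is the supremum over events.

**Definition 1.1.** Let $A$ range over $\sigma(X_i,\,i\le0)$ and $B$ over $\sigma(X_i,\,i\ge n)$. Then:

(i) $\alpha(n)=\sup|P(AB)-P(A)P(B)|$ and $\phi(n)=\sup|P(B\mid A)-P(B)|$;

(ii) $\beta(n)$ is the total variation distance between the joint law of the two σ-fields and the product of their laws;

(iii) $\rho(n)$ is the maximal correlation between the two σ-fields.

We use the inequalities $\alpha\le\rho$, $\beta\le\phi$ and $\rho\le2\phi^{1/2}$, which hold for any pair of σ-fields; see Bradley (2005). Ahmad's $\phi_1$ and $\phi_2$ correspond to $\alpha$ and $\phi$, and his $\phi_3$ dominates $\phi$.

**Definition 1.2.** Let $\tau(n)\in[0,1]$ be nonincreasing and tend to zero. The class $\mathcal C(\tau)$ consists of the stationary sequences with $\beta(n)\le\tau(n)$ and $\rho(n)\le\tau(n)$ for all $n\ge 1$. Put
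$$\Delta(n)=1+\sum_{l\ge0:\ 2^l\le n}\tau(2^l). \tag{1.1}$$

We always have $\Delta(n)=o(\log n)$.

**Definition 1.3.** Let $\phi_0(n)\in[0,1]$ be nonincreasing and tend to zero. The class $\mathcal U(\phi_0)$ consists of the stationary sequences with $\phi(n)\le\phi_0(n)$ for all $n\ge1$. For this class we take $\tau=\min(1,3\phi_0^{1/2})$, so that $\mathcal U(\phi_0)\subset\mathcal C(\tau)$.

Our main result, in Section 2, shows that over these classes an iid estimator with values in any separable metric space can be matched up to factors $n^{o(1)}$. It covers, for example, continuous densities in the supremum norm, supports and level sets in the Hausdorff distance, and mixing distributions in a Wasserstein distance. No linearity, smoothness or entropy condition is imposed. Section 3 proves the lemma on which the result rests. Section 4 finds the exact cost of uniform mixing for general losses and shows that strong mixing does not suffice.

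## 2. Rates under a Metric Loss.

Let $(\Theta,d)$ be a separable metric space, with closed balls $B(\theta,r)$.

**THEOREM 2.1.** *For each $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon)$ with the following property. Let $\hat\theta:\mathcal X^k\to\Theta$ be measurable, let $r>0$, and let $s\ge1$ be an integer such that*
$$n\ge e^{C\Delta(n)}\,s\,k^{1+1/s}. \tag{2.1}$$
*Then there is an estimator $\tilde\theta=\tilde\theta(X_1,\dots,X_n)$ such that, for every sequence in $\mathcal C(\tau)$ and every $\theta\in\Theta$,*
$$\mu^k\{d(\hat\theta,\theta)\le r\}\ge\tfrac23\quad\text{implies}\quad P\{d(\tilde\theta,\theta)\le21sr\}\ge1-\varepsilon. \tag{2.2}$$

Thus, when $\Delta$ is bounded, $O(k\log k)$ observations give accuracy $O(r\log k)$. For each fixed $s$, $O(k^{1+1/s})$ observations give accuracy $O(r)$.

The proof uses the following lemma.

**LEMMA 2.2.** *Let $k$ and $q$ be powers of two and let $m=8qk$. There are real weights $W(i_1,\dots,i_k)$, depending only on $k$ and $q$, such that*
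$$Th=\sum_{1\le i_1,\dots,i_k\le m}W(i_1,\dots,i_k)\,h(X_{i_1},\dots,X_{i_k})$$
*has the following property. Let $0<\eta<1$ and $\log q\ge C_0\Delta(m)/\eta$, where $C_0\ge1$ is an absolute constant. Then for every sequence in $\mathcal C(\tau)$ and every measurable $h$ from $\mathcal X^k$ into the unit ball of a Euclidean space of any dimension,*
$$P\Big\{\Big\|Th-\int h\,d\mu^k\Big\|>\eta\Big\}\le\eta. \tag{2.3}$$

The lemma lets us test whether one given point is near $\theta$. However, there will be exponentially many candidates, and the weights $W$ are signed, so many false candidates may pass their tests. The vector form of (2.3) bounds the total weight of the passing candidates by the weight of one ball. We apply this bound repeatedly at increasing radii. Ratios of ball weights play a similar role in the random partitions of Mendel and Naor (2007), and Indyk (2001) makes a related trade of accuracy for progress.

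**Proof of Theorem 2.1.** By adding unused arguments to $\hat\theta$, we may assume that $k$ is a power of two. Put $\eta=\varepsilon/107$. Let $q$ be the least power of two with $\log q\ge C_0\Delta(n)/\eta$, and let $m=8qk$. For large $C$, (2.1) gives $m\le n$. Since $\tau(q)\log_2q\le\Delta(n)$, we have $\beta(m)\le\eta$.

The estimator works in rounds. Each round uses a new stretch of $m$ observations, separated from the preceding stretch by a gap of length $m$. For a function $g$ on $\Theta$, write $Tg$ for $T(g\circ\hat\theta)$ computed on the current stretch, and put $\bar g=\int g(\hat\theta)\,d\mu^k$. To bound the probability of an event in one round, we may freeze the earlier stretches, give the current stretch its own law, and add $\eta$ to the result. This follows from the definition of $\beta(m)$.

Fix $\mu$ and $\theta$ satisfying the hypothesis in (2.2), and put $B_i=B(\theta,(2i+1)r)$.

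*Step 1: Candidates.* Evaluate $\hat\theta$ on all $m^k$ ordered tuples from the first stretch. The resulting points, counted with multiplicity, are the candidates. With probability at least $1-\eta$ we have $T1_{B_0}\ne0$, and then some candidate lies in $B_0$. We argue on this event, and declare all later rounds successful off it.

For weights $w$ on the candidates, $w(B)$ denotes the weight of those lying in $B$. Initially $w$ is the uniform probability.

*Step 2: Reweighting.* Put
$$\ell=\lceil4k^{1/s}\rceil,\qquad U=\lceil k\log m+2s\ell\rceil,\qquad A=\log\{64e(U+1)\}.$$
There are $2s$ phases, numbered $i=0,\dots,2s-1$, of $\ell$ rounds each. In phase $i$ let $R=(2i+2)r$. Given the current probability $w$, define for each candidate $y$ and each $u=0,\dots,U$
$$g_{u,y}(z)=1\{d(z,y)\le R,\ w(B(z,R))\le e^{-u}\},\qquad S_u=\{y:Tg_{u,y}>\tfrac12\}.$$
The round replaces $w$ by
$$w'=\frac w2+\frac1{2(U+1)}\sum_{u=0}^Uw(\,\cdot\mid S_u), \tag{2.4}$$
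where $w(\cdot\mid\emptyset)=w$. The next phase starts from the average of the $\ell$ probabilities with which the rounds of this phase began. Every candidate therefore has weight at least $2^{-2s\ell}m^{-k}\ge e^{-U}$ throughout.

Call a round of phase $i$ successful if
$$w'(B_i)\ge e^{-A}\,\frac{w(B_i)}{w(B_{i+1})}. \tag{2.5}$$
We claim that each round fails with probability at most $4\eta$. Freeze the earlier stretches and take $u=\lfloor-\log w(B_{i+1})\rfloor$.

If $z\in B_0$ and $y\in B_i$, then $d(z,y)\le R$ and $B(z,R)\subset B_{i+1}$, so that $g_{u,y}(z)=1$. Hence $\bar g_{u,y}\ge2/3$ for each candidate $y\in B_i$. By (2.3) and Markov's inequality, with probability at least $1-2\eta$,
$$w(S_u\cap B_i)\ge w(B_i)/2. \tag{2.6}$$

Next consider the vector $G(z)=\big(e^{u/2}w(y)^{1/2}g_{u,y}(z)\big)_y$. It satisfies
$$\|G(z)\|^2=e^uw(B(z,R))\,1\{w(B(z,R))\le e^{-u}\}\le1.$$
By (2.3), $\|TG\|\le2$ with probability at least $1-\eta$. Since $\|TG\|^2\ge e^uw(S_u)/4$, this gives
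$$w(S_u)\le16e^{-u}\le16e\,w(B_{i+1}). \tag{2.7}$$
Relations (2.4), (2.6) and (2.7) imply (2.5). Adding $\eta$ for the dependence on the earlier stretches proves the claim.

*Step 3: The effect of the phases.* Let $v_i$ be the value of $-\log w(B_i)$ at the start of phase $i$, and define $v_{2s}$ likewise after the last averaging. Then $v_0\le k\log m$. The average taken at the end of a phase includes its starting probability, and $B_i\subset B_{i+1}$. Thus we always have
$$v_{i+1}\le v_i+\log\ell. \tag{2.8}$$

Let $w_0,\dots,w_\ell$ be the successive probabilities in phase $i$. Every round satisfies $w'(B_i)\ge w(B_i)/2\ge e^{-A}w(B_i)$. Together with (2.5), this yields
$$1\ge w_\ell(B_i)\ge e^{-v_i-\ell A}\prod_{j\text{ successful}}\frac1{w_j(B_{i+1})}.$$
If at least $\ell/2$ of the rounds are successful, some $j<\ell$ therefore has $-\log w_j(B_{i+1})\le2v_i/\ell+2A$. In that case
$$v_{i+1}\le(2/\ell)v_i+2A+\log\ell. \tag{2.9}$$

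By Markov's inequality, with probability at least $1-16\eta$ at most a quarter of the $2s\ell$ rounds fail. Then (2.9) holds in at least $s$ phases. Since $2/\ell\le k^{-1/s}/2$, relations (2.8) and (2.9) give
$$v_{2s}\le v:=\log m+4A+2s\log\ell. \tag{2.10}$$

*Step 4: The final vote.* This step uses the weighted majority method of Littlestone and Warmuth (1994). Run $M=\lfloor5v\rfloor+1$ more rounds. In each, double the weight of every candidate $y$ with $T1_{B(y,(4s+2)r)}>1/2$.

Let $F$ be the complement of $B(\theta,(4s+3)r)$. The iid mean of the tested indicator is at least $2/3$ for $y\in B_{2s}$, and at most $1/3$ for $y\in F$. Call a round successful if it doubles at least three quarters of the weight of $B_{2s}$ and at most one quarter of the weight of $F$. By (2.3) and Markov's inequality, it fails with probability at most $4\eta+4\eta+\eta$.

A successful round multiplies $w(F)/w(B_{2s})$ by at most $5/7$, and any round multiplies it by at most $2$. With probability at least $1-90\eta$, at most $M/10$ rounds fail. On this event and (2.10), the final ratio is at most
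$$e^v\{(5/7)^{9/10}2^{1/10}\}^M\le e^{v-M/5}<1.$$
Then $B(\theta,(4s+3)r)$ carries more than half of the total weight.

Let $\tilde\theta$ be the first candidate whose ball of radius $2(4s+3)r$ carries more than half of the weight, or the first candidate if there is none. On the events above, any candidate in $B_0$ qualifies. Two balls that each carry more than half of the weight must meet, so
$$d(\tilde\theta,\theta)\le3(4s+3)r\le21sr.$$
The total probability of failure is at most $107\eta=\varepsilon$.

Finally, $\log k\le sk^{1/s}$, so the number of rounds is at most an absolute constant times $\log q+sk^{1/s}$. Each round needs $16qk$ observations, and $q\le2\exp\{C_0\Delta(n)/\eta\}$. Thus (2.1) provides enough observations when $C$ is large. □

**COROLLARY 2.3.** *Let $\Theta$ be bounded, let $\mathcal M$ be any family of laws on $\mathcal X$, and let $\theta:\mathcal M\to\Theta$. Suppose that for some $\gamma>0$ there are iid estimators with*
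$$\sup_{\mu\in\mathcal M}E\,d^2(\hat\theta_k,\theta(\mu))=O(k^{-2\gamma}).$$
*Then there are estimators $\tilde\theta_n$ for which the following hold uniformly over the sequences in $\mathcal U(\phi_0)$ with marginal law in $\mathcal M$.*

(i) *With no condition on the rate at which $\phi_0$ tends to zero,*
$$E\,d^2(\tilde\theta_n,\theta(\mu))\le n^{-2\gamma+o(1)}.$$

(ii) *If $\sum_l\phi_0^{1/2}(2^l)<\infty$, then*
$$E\,d^2(\tilde\theta_n,\theta(\mu))=O\big(n^{-2\gamma}(\log n)^{2+4\gamma}\big).$$

**Proof.** Let $n$ be large. Take $J=\lceil12\gamma\log n\rceil$ stretches of length $n'=\lfloor n/(2J)\rfloor$, separated by gaps of that length. On each, apply Theorem 2.1 with
$$\varepsilon=\tfrac1{10},\qquad s=\lceil\log n\rceil,\qquad k=\lfloor n'e^{-C\Delta(n)}/(es)\rfloor,\qquad r=C_1k^{-\gamma}.$$
Chebyshev's inequality gives the hypothesis of (2.2) for a suitable $C_1$.

Given the earlier stretches, each estimate fails with probability at most $1/10+\phi_0(n')\le1/5$. By the Azuma–Hoeffding inequality, more than half of the estimates succeed, except with probability $e^{-0.18J}\le n^{-2\gamma}$.

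As in Nemirovsky and Yudin (1983), choose an estimate that lies within $42sr$ of more than half of the estimates. Off the exceptional event, such an estimate exists and its error is at most $63sr$. The mean square error is therefore $O(s^2k^{-2\gamma})$. In (i) we have $\Delta(n)=o(\log n)$, and in (ii) $\Delta$ is bounded. □

**Remark 2.4.** Every class $\mathcal U(\phi_0)$ contains the iid sequences. Hence uniform mixing never changes the polynomial exponent of a minimax rate under a bounded metric. Ahmad's summability conditions on $\phi_2$ and $\phi_3$ both imply the condition in (ii).

**Remark 2.5.** The construction uses $r$ and $\tau$, and it is not computationally efficient. We do not know whether a logarithmic loss is necessary for some metric. For particular estimators, direct arguments lose no logarithm. Under exponential mixing, ordinary thinning loses fewer logarithms than (ii).

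## 3. Proof of Lemma 2.2.

We choose $W$ so that the term of order $p$ in the Hoeffding decomposition of $Th$ involves only observations about $m/p$ or more apart, for all $p$ at once. Three lemmas are needed. The first is of a known type; see Peligrad (1982) and Utev (1990). It does not require stationarity.

**LEMMA 3.1.** *Let $\xi_1,\dots,\xi_L$ be centered and square integrable. Suppose that the maximal correlation between $\sigma(\xi_j,\,j\le i)$ and $\sigma(\xi_j,\,j\ge i+g)$ is at most $\tau(g)$ for all $i$ and $g$. Then, for an absolute constant $C_2$,*
$$E\Big(\sum\xi_i\Big)^2\le e^{C_2\Delta(L)}\sum E\xi_i^2.$$

**Proof.** Put $\sigma^2=\sum E\xi_i^2$. Let $K(L)$ be the best constant in $\|\sum\xi_i\|_2\le K(L)\sigma$ over all such sequences. It is nondecreasing, and $1\le K(L)\le L^{1/2}$.

For $L$ larger than an absolute constant, let $g=\lceil L^{1/4}\rceil$. The middle third of the indices contains at least $L/(4g)$ disjoint intervals of length $g$. On one of them the variances add up to at most $4g\sigma^2/L$, so the sum over it has norm at most $4L^{-1/4}\sigma$. The two remaining sums have at most $2L/3$ terms each, and their correlation is at most $\tau(g)$. Hence
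$$K(L)\le\{1+\tau(\lceil L^{1/4}\rceil)+4L^{-1/4}\}\,K(\lfloor2L/3\rfloor).$$
On iterating, only boundedly many values of $g$ fall in each interval $[2^l,2^{l+1})$, and the terms $L^{-1/4}$ have a bounded sum. □

For $0\le j\le\log_2k$, divide $\{1,\dots,m\}$ into $8\cdot2^j$ consecutive *blocks of level $j$*, each of length $qk/2^j$. Call a set $\mathbf B$ of blocks of one level *spread* if no two of them are adjacent. Let $Q_{\mathbf B}$ be the law of the set formed by choosing one uniform point from each block of $\mathbf B$, independently.

The *$p$-marginal* of a signed measure on sets of a fixed size is its image under the choice of a uniform $p$-element subset.

**LEMMA 3.2.** *There is a signed measure $W$ of total mass one on the $k$-subsets of $\{1,\dots,m\}$ with the following property. For $1\le p\le k$, its $p$-marginal is*
$$W_p=\sum_{\mathbf B}c_{\mathbf B}Q_{\mathbf B},\qquad\sum_{\mathbf B}|c_{\mathbf B}|\le64^p,$$
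*where $\mathbf B$ ranges over the spread sets of $p$ blocks of level $\lceil\log_2p\rceil$.*

**Proof.** The main step inverts an inclusion matrix, as in Gottlieb (1966). Let $p=2^j<k$, and let $S$ be a spread set of $p$ blocks of level $j+1$. There are $16p$ blocks at this level, and each chosen block excludes at most three. We can therefore add a set $S'$ of $2p$ further blocks so that $S\cup S'$ is spread.

Let $\lambda_0,\dots,\lambda_p$ be the Lagrange coefficients for which $f(2p)=\sum\lambda_if(i)$ for all polynomials $f$ of degree at most $p$. Then
$$|\lambda_i|=\binom{2p}p\binom pi\frac p{2p-i},\qquad\sum\lambda_i=1,\qquad\sum|\lambda_i|\le8^p.$$
Let $E_S=\sum\lambda_iE_{S,i}$, where $E_{S,i}$ is uniform on the sets with $i$ members from $S$ and $2p-i$ members from $S'$.

We claim that the $p$-marginal of $E_S$ is the point mass at $S$. Write $(x)_t$ for the falling factorial. Under this marginal, the number of members from $S$ has factorial moments
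$$\sum_i\lambda_i\,(i)_t\frac{(p)_t}{(2p)_t}=(p)_t,\qquad0\le t\le p.$$
Its signed law on $\{0,\dots,p\}$ is thus the point mass at $p$. The marginal is invariant under permutations of $S$ and of $S'$, which proves the claim.

Let $\pi_0$ be the point mass at a single block of level $0$. Obtain $\pi_{j+1}$ from $\pi_j$ by replacing each block, independently, by a uniformly chosen half, and then applying $S\mapsto E_S$. The absolute masses of $\pi_j$ add up to at most $8^{2^j}$.

Put $W^{(j)}=\sum\pi_j(\mathbf B)Q_{\mathbf B}$. By the claim, the $2^j$-marginal of $W^{(j+1)}$ is $W^{(j)}$. Take $W=W^{(\log_2k)}$. For $j=\lceil\log_2p\rceil$, the measure $W_p$ is then the $p$-marginal of $W^{(j)}$. Subsets of spread sets are spread, and $2^j<2p$, so the result follows. □

A *cut* of length $g$ is an interval of indices $c=(t,t+g]\subset\{1,\dots,m\}$.

**LEMMA 3.3.** *To each cut $c$ of length $g$ one can attach an event $G_c$ of probability at least $1-2\beta(g)$ so that the following holds. For disjoint cuts $c_1,\dots,c_N$ and any nonnegative function $\Phi$ of the observations outside them,*
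$$E\big[\Phi\,1_{G_{c_1}}\cdots1_{G_{c_N}}\big]\le2^NE^*\Phi.$$
*Here, under $E^*$, the segments left by the cuts are independent and keep their own laws.*

**Proof.** For $1\le i\le t$, let $P_i$ be the joint law of $(X_i,\dots,X_t)$ and $(X_{t+g+1},\dots,X_m)$, and let $P_i^*$ be the product of their laws. Let $H_i$ be a positive set in the Hahn decomposition of $P_i-2P_i^*$. Regard these as sets in the sample space of $P_1$, and put $H=\bigcup H_i$.

The set $H_i\setminus\bigcup_{i'>i}H_{i'}$ lies in $H_i$ and involves no coordinate before $i$. Summing over these disjoint sets gives $P_1(H)\ge2P_1^*(H)$. Hence
$$P_1(H)\le2\{P_1(H)-P_1^*(H)\}\le2\beta(g).$$
Let $G_c$ be the complement of $H$.

For several cuts, enlarge each $G_c$ to the complement of the single set $H_i$ for which $i$ begins the segment just before $c$. If that segment is empty, drop the event. Now apply the inequality $P_i\le2P_i^*$, valid off $H_i$, to the cuts from left to right. The enlarged event at each cut involves no observation in or before an earlier cut, so the successive applications are valid. □

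**Proof of Lemma 2.2.** Distribute the mass that $W$ gives to each set equally over its orderings. We may then assume that $h$ is symmetric. Put $V=e^{C_2\Delta(m)}$, and take $C_0$ large enough that $q\ge32$. Define
$$h_p(x_1,\dots,x_p)=\int h\;d\big[(\delta_{x_1}-\mu)\otimes\cdots\otimes(\delta_{x_p}-\mu)\otimes\mu^{k-p}\big].$$
Expanding each $\delta_x$ as $\mu+(\delta_x-\mu)$ gives the decomposition of Hoeffding (1948), valid at every point. By Lemma 3.2,
$$Th-\int h\,d\mu^k=\sum_{p=1}^k\binom kp\sum_{\mathbf B}c_{\mathbf B}Y_{\mathbf B}, \tag{3.1}$$
where $Y_{\mathbf B}$ is the average of $h_p$ over all choices of one observation from each block of $\mathbf B$.

Fix $p$ and $\mathbf B$, and let $L$ be the block length. Then $L\ge q$ and $k/p\le2L/q$.

*Step 1: Blocks that are independent.* Consider a law $E^*$ under which $p-b$ of the blocks keep their own laws and are independent of one another and of the other $b$ blocks.

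For fixed $x\in\mathcal X^b$, the function $h_p(x,\cdot)$ is the Hoeffding projection of order $p-b$ of a symmetric kernel in $k-b$ variables bounded by $2^b$. Orthogonality under $\mu^{k-b}$ gives
$$\int\|h_p(x,y)\|^2\,\mu^{p-b}(dy)\le4^b\Big/\binom{k-b}{p-b}.$$
This function is centered in each coordinate of $y$. Condition on the $b$ exceptional blocks, use convexity for the average over them, and apply Lemma 3.1 to the other blocks one at a time. We obtain
$$E^*\|Y_{\mathbf B}\|^2\le(V/L)^{p-b}\,4^b\Big/\binom{k-b}{p-b}.$$
Now $\binom kp\le(ek/p)^p$ and $\binom kp/\binom{k-b}{p-b}=(k)_b/(p)_b\le(ek/p)^b$. Hence
$$\binom kp^2E^*\|Y_{\mathbf B}\|^2\le\Big(\frac{2eV}q\Big)^p\Big(\frac{8eL^2}{qV}\Big)^b\le\Big(\frac{2eV}q\Big)^pL^{2b}. \tag{3.2}$$

*Step 2: One event for all orders.* For each $g\in\{q,q^2,q^4,\dots\}$ with $g\le m$, partition the indices into cuts of length $g$. Let $F_g$ be the fraction of these cuts for which $G_c$ fails, and put $Z=\sum_gF_g\log g$.

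If $g=2^t$, then $t\,\tau(g)\le2\sum_{t/2<l\le t}\tau(2^l)$. These ranges of $l$ are disjoint for the different $g$, so $EZ\le3\Delta(m)$. With $z=6\Delta(m)/\eta$, the event $\Omega=\{Z\le z\}$ has probability at least $1-\eta/2$.

*Step 3: Reduction to Step 1.* Choose $g$ in the above list with $g\le L<g^2$. Call a block of length $L$ good if $G_c$ holds for at least half of the cuts of length $g$ that partition it. There are fewer than $16p$ blocks at this level, so at most $32pF_g$ are not good.

Let $\Lambda$ be the set of blocks of $\mathbf B$ whose adjacent blocks are all good, and put $b=p-|\Lambda|$. Then $b\le64pF_g$, and so on $\Omega$
$$L^{2b}\le e^{256zp}. \tag{3.3}$$

Fix one of the at most $2^p$ possible sets $\Lambda$ satisfying (3.3). It has at most $2p$ adjacent blocks, and none of them belongs to $\mathbf B$. The indicator that such a block is good is at most twice the average of $1_{G_c}$ over its cuts. Multiply these bounds and apply Lemma 3.3 to each resulting choice of cuts. The two operations together cost a factor of at most $16^p$.

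After the cutting, each block of $\Lambda$ is the only block of $\mathbf B$ in its segment, so (3.2) applies. Summing over $\Lambda$ gives
$$\binom kp^2E\big[\|Y_{\mathbf B}\|^21_\Omega\big]\le\big(64eVe^{256z}/q\big)^p.$$
By (3.1),
$$E\Big[\Big\|Th-\int h\,d\mu^k\Big\|1_\Omega\Big]\le\sum_{p\ge1}\kappa^p,\qquad\kappa=64\big(64eVe^{256z}/q\big)^{1/2}.$$
If $C_0$ is large enough, then $\kappa\le\eta^2/4$ and the sum is at most $\eta^2/2$. Markov's inequality and the bound $P(\Omega^c)\le\eta/2$ give (2.3). □

## 4. General Losses and Strong Mixing.

A general decision problem about the marginal law has a loss in $[0,1]$ that depends on the action and on $\mu$. For such problems it pays to thin the sample at random positions, and in the worst case no method does essentially better.

**THEOREM 4.1.** *Let $4\le k\le n/2$.*

(i) *Put $q=\lfloor n/(2k)\rfloor$ and suppose that $\phi_0(q)\le1/4$. Choose $J_i$ uniformly from the integers in $((2i-1)q,\,2iq]$, independently of each other and of the data. For every sequence in $\mathcal U(\phi_0)$, the total variation distance between the law of $(X_{J_1},\dots,X_{J_k})$ and $\mu^k$ is at most*
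$$2\big\{e^{C_2\Delta(n)}\,k\,\phi_0(q)/q\big\}^{1/2}. \tag{4.1}$$

(ii) *Put $L=\lceil4n/k\rceil$ and let $\varepsilon>0$. There is a decision problem about a density on $[0,1]$, with zero–one loss, in which $k$ independent observations give risk at most $\varepsilon$, while every randomized procedure based on $n$ observations has maximal risk over $\mathcal U(\phi_0)$ at least*
$$1-\exp\{-k\phi_0(L)/(2L)\}-\varepsilon. \tag{4.2}$$

**Proof.** (i) Put $V=e^{C_2\Delta(n)}$. Let $Q$ be the conditional law of $(X_j)_{j\ge1}$ given $(X_j)_{j\le0}$. For almost every past, the laws of $(X_j)_{j>q}$ under $Q$ and $P$ are within $\phi_0(q)$ of each other.

Moreover, the uniform mixing coefficients of $Q$ are at most $2\phi_0$. Indeed, for $t\ge0$ and $A\in\sigma(X_j,\,j\ge t+g)$, both $Q(A\mid X_1,\dots,X_t)$ and $Q(A)$ are within $\phi_0(g)$ of $P(A)$. Thus Lemma 3.1 applies under both $P$ and $Q$.

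Let $\nu=q^{-1}\sum_{j=q+1}^{2q}Q(X_j\in\cdot)$, and put
$$f=\frac{d(\nu-\mu)}{d(\nu+\mu)},\qquad D=\int f\,d(\nu-\mu)=\int f^2\,d(\nu+\mu).$$
The sum $S=\sum_{j=q+1}^{2q}\{f(X_j)-\int f\,d\mu\}$ has mean $0$ under $P$ and mean $qD$ under $Q$. By Lemma 3.1,
$$E_PS^2+E_QS^2\le VqD+(qD)^2.$$
The Cauchy–Schwarz inequality for the measure $|Q-P|$ gives
$$(qD)^2\le2\phi_0(q)\{VqD+(qD)^2\}.$$
Hence $D\le D_0:=4V\phi_0(q)/q$.

Since $\int(\sqrt{d\nu}-\sqrt{d\mu})^2\le D$, the Hellinger affinity of $\nu$ and $\mu$ is at least $1-D_0/2$. By stationarity and the concavity of the affinity, the same bound holds for the conditional law of $X_{J_i}$ given $X_{J_1},\dots,X_{J_{i-1}}$.

We may assume $kD_0\le1$, since otherwise (4.1) is trivial. Integrating one coordinate at a time, the joint law has affinity at least $(1-D_0/2)^k\ge1-kD_0/2$ with $\mu^k$. The total variation distance is therefore at most $(kD_0)^{1/2}$, which is (4.1).

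(ii) Let $U_i$ and $U_{i,l}$ be uniform on $\{1,\dots,M\}$, and let $\xi_i$ be Bernoulli with mean $p=\phi_0(L)/L$, all independent. Define the words
$$Z_i=\begin{cases}(U_i,U_{i,1},\dots,U_{i,L}),&\xi_i=0,\\ (U_i,U_{i-1},\dots,U_{i-L}),&\xi_i=1.\end{cases}$$
This sequence is stationary and $L$-dependent, and $Z_i$ is uniform on $\{1,\dots,M\}^{L+1}$. When $\xi_1=\dots=\xi_L=0$, the words with positive index involve no variable from the past. Thus $\phi(1)\le pL=\phi_0(L)$, and the sequence lies in $\mathcal U(\phi_0)$.

Divide $[0,1]$ into $M'$ equal cells. For an injection $\pi$ from words to cells, let $X_i$ be uniform on the cell $\pi(Z_i)$, using independent randomization. This does not increase the mixing coefficients.

An action is a list of $k$ cells. Its loss is zero exactly when they are the images under $\pi$ of $k$ words no two of which share a symbol. To make the loss a function of the density, the density must determine $\pi$. We arrange this by deleting from every occupied cell a final portion whose relative length encodes $\pi$. These lengths can be taken so small that the law of each sample of size at most $n$ changes by less than $\varepsilon/4$. We ignore this change below and make all other errors total less than $\varepsilon/2$.

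With $k$ independent observations, report the observed cells. The risk is at most $k^2(L+1)^2/M$.

For the lower bound, choose $\pi$ uniformly at random. Except with probability $n^2/M$, the words $Z_1,\dots,Z_n$ are distinct. Given any such words, the observed cells form a uniform list of distinct cells. The chance that the action names an unobserved cell in the range of $\pi$ is at most $kM^{L+1}/(M'-n)$. Up to these errors, a successful procedure must select a set $I$ of $k$ observation times, independently of the variables defining the words.

At most $1+n/L\le k/2$ members of $I$ have no predecessor in $I$ within distance $L$. If $\xi_i=1$ at any other member of $I$, two selected words share a symbol. The probability of success is thus at most $(1-p)^{k/2}$ plus the errors above. Taking $M$ and then $M'$ large proves (4.2). □

**Remark 4.2.** Let $\phi_0(n)=n^{-a}$ with $a>0$. If $k=o(n^{(a+1)/(a+2)})$, then (4.1) tends to zero, so every iid procedure can be reproduced with a vanishing change in risk. If $k/n^{(a+1)/(a+2)}\to\infty$, then (4.2) tends to $1-\varepsilon$. The exponent of the effective sample size is therefore $(a+1)/(a+2)$ for general losses. Ordinary thinning guarantees $a/(a+1)$, and Corollary 2.3 gives $1$ for polynomial rates under bounded metrics.

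Under the remaining condition considered by Ahmad, strong mixing, no general transfer is possible.

**THEOREM 4.3.** *There are a family of densities on the line and a parameter $\theta\in\{0,1\}$ with the following properties.*

(i) *From $n$ independent observations, $\theta$ can be found with error probability at most $2^{-\lfloor n/2\rfloor}$.*

(ii) *For every $n$ and every $0<\lambda<1$, each estimator has maximal error probability at least $1/2$ over the stationary sequences with density in the family and $\alpha(j)\le\rho(j)\le\lambda^j$ for all $j$.*

**Proof.** We use a secret sharing scheme of the kind in Benaloh and Leichter (1990). For $M\ge1$, join $z,z'\in\{-1,1\}^M$ by an edge when $\langle z,z'\rangle\le0$. Choose a bit $u_e$ for each edge $e$. Give $u_e$ to one endpoint and $u_e+\theta\pmod2$ to the other.

For $Z$ uniform on the cube, let $X$ be an integer code for $M$, $Z$ and the bits held by $Z$, plus an independent uniform variable on $(0,1)$. The family consists of the densities of $X$ as $M$, $(u_e)$ and $\theta$ vary.

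(i) Two independent observations form an edge with probability at least $1/2$, and they then reveal $\theta$.

(ii) Let the coordinates of $Z_i$ be independent stationary Markov chains that change sign with probability $(1-\lambda)/2$, and form $X_i$ from $Z_i$ as above. Products of coordinates diagonalize the transition operator, with eigenvalues $1,\lambda,\dots,\lambda^M$. By the Markov property, $\rho(j)\le\lambda^j$.

As $M\to\infty$, $M^{-1}\langle Z_i,Z_j\rangle\to\lambda^{|i-j|}>0$ in probability. Hence, with probability tending to one, $Z_1,\dots,Z_n$ span no edge. Take the $u_e$ to be independent fair bits. On this event the law of the observations does not depend on $\theta$, and (ii) follows. □
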